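# Convexity of the AC Operating Region of Distributed Energy Storage and Its Application to Scheduling under Negative Prices

Claude

*Autonomous unpublished manuscript*

*Abstract*—Conic relaxations of the branch flow model break down at negative energy prices, because they are rewarded for fictitious losses. This paper asks whether the distributed energy storage (DES) scheduling problem is itself non-convex in that regime. The network is radial and obeys the exact AC equations, and each DES unit has a circular capability region and quadratic losses. Under explicit conditions that do not involve the number of buses, the attainable charging rates and substation imports form a convex set, also under upper voltage limits. Global optimality can then be read from the Karush–Kuhn–Tucker (KKT) conditions for prices of either sign. In the limit of small impedances the condition becomes a sharp threshold: the resistance-weighted reactive load on the path to each unit must exceed the fractional battery loss at rated power. If this threshold is missed by any fixed factor, scheduling is strongly NP-hard.

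## I. INTRODUCTION

Storage in a distribution feeder is commonly scheduled subject to the *DistFlow* equations [1]. Li and Vittal [2] convexified the quadratic equation of each branch and applied the resulting convex hull (CH) relaxation to DES units with reactive capability and second-order losses. Their tests include a negative energy price. At that price, the CH relaxation leaves large residuals on two of the three IEEE feeders.

The theory of the second-order cone programming (SOCP) relaxation does not reach this case. The exactness theorems in [3] and [4] need an objective that penalizes losses, together with unbounded loads or inactive upper voltage limits. The augmented formulation of [5], sharpened in [6], restricts the feasible set and also penalizes losses. The absence of spurious local optima is established in [7] under conditions that make the relaxation exact. In [8], a KKT point is certified when the multipliers of the branch equations are positive. A negative price reverses the sign of these multipliers.

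The failure of a relaxation does not show that the problem is hard. The schedule depends on the feeder only through the charging rates and the substation import, and a converter can produce real losses by absorbing reactive power. This suggests a question which appears not to have been asked: *once the reactive powers are projected out, is the attainable set already convex?*

Related convexity results concern Pareto fronts of injection regions [9], solvability sets [10], and a single current-limited converter [11]. The idea that the curvature of a constraint can outweigh the nonlinearity of a map goes back at least to Polyak's theorem on images of small balls [12]. That theorem does not apply here, since the domain is a product of discs and the derivative of the map can lose rank. AC feasibility on general trees is NP-hard [13].

This paper makes two contributions: 1) it proves that the attainable set is convex, including the side of maximum import that negative prices select; 2) it identifies the reactive load threshold that separates this convexity from NP-hardness. Section II proves convexity. Section III treats scheduling and the threshold. Section IV evaluates the conditions.

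## II. CONVEXITY OF THE OPERATING REGION IN RADIAL NETWORKS

### A. Network and DES Models

The substation is bus 0, with $V_0=1$. Line $k$ feeds bus $k$ from its parent $k^-$. The notation is collected in Table I. The power flow equations are

$$F_k=\sigma_k+\sum_{l:\,l^-=k}(F_l+z_l\ell_l),\tag{1a}$$

$$v_k=v_{k^-}-2\operatorname{Re}(\bar z_kF_k)-|z_k|^2\ell_k,\tag{1b}$$

$$v_k\ell_k=|F_k|^2.\tag{1c}$$

TABLE I
NOMENCLATURE

| Symbol | Quantity |
|---|---|
| $k\preceq j$ | Line $k$ is on the path from bus 0 to bus $j$ |
| $z_k=r_k+\mathbf i x_k$ | Line impedance, with $r_k,x_k>0$ |
| $Z_{ij}$, $G_{ij}$ | Sums of $z_k$ and of $\lvert z_k\rvert$ over the lines with $k\preceq i$ and $k\preceq j$ |
| $V_k,I_k$; $v_k,\ell_k$ | Voltage and current phasors; their squared magnitudes |
| $F_k=V_k\bar I_k$ | Power at the receiving end of line $k$ |
| $s_j^L$, $s_j=p_j+\mathbf i q_j$ | Fixed load net of generation; power drawn by the DES unit |
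| $\sigma_j=s_j^L+s_j$ | Total consumption at bus $j$ |
| $S_j$; $h_j,b_j\ge0$ | Converter rating (zero if there is no unit); battery and converter resistances |
| $Q_k^L,\hat S_k,\hat q_k$ | Sums of $\operatorname{Im}s_j^L$, $S_j$, $q_j$ over $j\succeq k$ |
| $g$ | Active power imported at bus 0 |

A dispatch $s$ belongs to $\mathcal D=\{s:|s_j|\le S_j\text{ for all }j\}$. Unit $j$ stores energy at the rate

$$e_j=p_j-h_jp_j^2-b_j|s_j|^2.\tag{2}$$

This is the model of [2], except that the voltage in the DES loss term is held at its nominal value. Equations (1) are not approximated. The *operating region* is

$$\Omega=\{(e(s),g(s),u):\ s\in\mathcal D,\ u\ge v(s)\}.\tag{3}$$

Its slice at $u=v^{\max}$ consists of the pairs $(e,g)$ attainable without overvoltage.

### B. Two Conditions on the Data

Fix $0<\delta\le0.06$ and $0\le\eta<1/4$ such that

$$\max_i\sum_jG_{ij}(|s_j^L|+S_j)\le\delta(1-\delta),\qquad \max_j\,(h_j+b_j)S_j\le\eta .\tag{4}$$

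Thus $\delta$ bounds the voltage deviation and $\eta$ bounds the fractional DES loss. Let $\alpha=\min_k r_k/|z_k|$ and $\beta=\min_k x_k/|z_k|$, and put

$$\omega=\frac{\delta}{1-\delta},\qquad \epsilon_1=\frac{2\omega}{1-\omega},\qquad \epsilon_2=\frac{4\omega}{1-2\omega},$$

$$\hat\alpha=\alpha-\epsilon_1,\qquad \hat\beta=\frac{\beta-\epsilon_2}{1+\epsilon_2},\qquad \tilde\beta=(1-4\eta)\hat\beta-2\eta .$$

**Condition A (loading).** $\hat\alpha>0$ and $3\hat\alpha\tilde\beta\ge4(\epsilon_1+2\eta)$.

Condition A is assumed throughout this section. Define

$$\rho_k^\pm=\frac{r_k\pm\epsilon_1|z_k|}{(1\mp\delta)^2},\quad \chi=\frac{\max_k\rho_k^+/|z_k|}{\min_k\rho_k^-/|z_k|},\quad \Gamma=\frac1{(1-2\omega\sqrt\chi)^2},\quad \gamma=\frac{1-2\eta}{1-4\eta}\Gamma-1 .$$

Here $2\omega\sqrt\chi<1$, because $\chi\le(1+\epsilon_1)(1+2\omega)^2/\hat\alpha$ and $\hat\alpha\ge4\epsilon_1/3\ge8\omega/3$.

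**Condition B (reactive load).** For every unit $j$,

$$\sum_{k\preceq j}\min_\pm\big[\rho_k^\pm(Q_k^L-\gamma\hat S_k)\big]>\frac{1+\epsilon_1}{1-4\eta}\,h_jS_j .$$

As $\delta,\eta\to0$, Condition B becomes

$$\sum_{k\preceq j}r_kQ_k^L>h_jS_j.\tag{5}$$

### C. The Convexity of Set (3)

Let $y_j=(|s_j^L|+S_j)/(1-\delta)^2$. On a tree, $\min(G_{il},G_{lj})\le G_{ij}$, so $G_{il}G_{lj}\le G_{ij}(G_{il}+G_{lj})$. This is the "3G" inequality of potential theory. With (4), it gives

$$\sum_lG_{il}y_l\le\omega,\qquad \sum_lG_{il}y_lG_{lj}\le2\omega G_{ij}.\tag{6}$$

Both bounds persist if the lengths $|z_k|$ defining $G$ are replaced by smaller nonnegative numbers.

The *nodal prices* $\pi$ of a real function $f$ of the consumptions are defined by $df=\sum_j\operatorname{Re}(\bar\pi_j\,d\sigma_j)$. Those of $g$ and $\mu^Tv$ are written $\pi^g$ and $\pi^v$, with $\pi_0^g=1$ and $\pi_0^v=0$. The existence argument below is standard; see [14].

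**Proposition 1.** For each $s\in\mathcal D$, system (1) has exactly one solution with all $|V_j|>\delta$. It is smooth in $\sigma$ and satisfies $|V_j-1|\le\delta$. For $\mu\ge0$,

$$|\pi_j^g-1|\le\epsilon_1,\qquad |\pi_j^v+2(Z\mu)_j|\le2\epsilon_2(G\mu)_j.\tag{7}$$

**Proof.** On a tree, (1) is equivalent to $V=\mathbf 1-Z\overline{(\sigma/V)}$. By (4), the right side maps the set $\{|V_j-1|\le\delta\}$ into itself, with Lipschitz constant $\omega<1$. This gives a unique solution in that set, and the implicit function theorem gives smoothness. For any solution, $t=\min_j|V_j|$ satisfies $t\ge1-\delta(1-\delta)/t$. Hence $t>\delta$ forces $t\ge1-\delta$, which places the solution in the same set.

Perturb only $\sigma_j$, with $|d\sigma_j|=1$. Then

$$dV=-Z\overline{(d\sigma/V)}+Z\overline{(\sigma\,dV/V^2)} .$$

By (6), the term of order $n\ge0$ in the Neumann series for $dV_i$ has modulus at most $(2\omega)^nG_{ij}/|V_j|$. Since $|V_i/V_j-1|\le2\omega$,

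$$|dv_i+2\operatorname{Re}(\bar Z_{ij}d\sigma_j)|\le2G_{ij}\Big[2\omega+(1+2\omega)\frac{2\omega}{1-2\omega}\Big]=2\epsilon_2G_{ij}.$$

Next, $g=\operatorname{Re}\sum_i\iota_i$ with $\iota=\sigma/V$, and $d\iota=d\sigma/V+(\sigma/V^2)Z\,d\bar\iota$. The last term has 1-norm at most $\omega\|d\iota\|_1$, so $\|d\iota\|_1\le(1+\omega)/(1-\omega)$. Therefore

$$|dg-\operatorname{Re}d\sigma_j|\le\omega+\omega\frac{1+\omega}{1-\omega}=\epsilon_1.\qquad\square$$

The functions $g(s)$ and $v(s)$ always refer to this solution. For $\mu\ge0$, put $m=2(1+\epsilon_2)G\mu$. Then (7) gives

$$|\pi_j^v|\le m_j,\qquad -\operatorname{Im}\pi_j^v\ge\hat\beta m_j.\tag{8}$$

Now fix a reference dispatch $s^*$ and any other dispatch $s$. Define $D_k,a_j\ge0$ by

$$D_k=|V_k^*I_k-V_kI_k^*|,\qquad a_j^2=2S_j^2-2\operatorname{Re}(\bar s_js_j^*).$$

A star always marks the reference state, and a bar denotes conjugation. Let $\pi=c\pi^g+\pi^v$ be evaluated at $s^*$, where $c\in\mathbb R$.

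**Proposition 2.** Let $\Delta$ denote the change from $s^*$ to $s$. Then

$$\Delta(cg+\mu^Tv)=\sum_j\operatorname{Re}(\bar\pi_j\Delta s_j)+\sum_k\rho_kD_k^2,\tag{9}$$

where

$$\rho_k=\frac{\operatorname{Re}[\bar z_k(\pi_{k^-}+\pi_k)]}{2C_k},\qquad C_k=\operatorname{Re}(\bar V^*_{k^-}V_k^*)\in[(1-\delta)^2,(1+\delta)^2].\tag{10}$$

Write $\rho=c\rho^g+\rho^v$ accordingly. Then $\rho_k^-\le\rho_k^g\le\rho_k^+$, and

$$\operatorname{Im}\pi_j^g\ge2\sum_{k\preceq j}\rho_k^g(Q_k^L+\hat q_k^*),\tag{11}$$

$$D_k\le\sum_{j\succeq k}d_j,\qquad d_j:=a_j+2y_j\sum_{l\preceq j}|z_l|D_l.\tag{12}$$

**Proof.** The upper bound on $C_k$ is immediate. With $t=\operatorname{Re}V_k^*-1\ge-\delta$,

$$C_k\ge\operatorname{Re}V_k^*-\delta|V_k^*|\ge1+t-\delta\sqrt{1+2t+\delta^2}\ge(1-\delta)^2 .$$

Consider the following square linear system in complex $\pi$ and real $\rho,M$, with $\pi_0=c$:

$$\begin{aligned}\rho_kv_k^*&=\operatorname{Re}(\bar z_k\pi_{k^-})-|z_k|^2M_k,\\ \pi_k&=\pi_{k^-}+2\rho_kF_k^*-2z_kM_k,\\ M_k&=\textstyle\sum_{j\succeq k}(\mu_j-\rho_j\ell_j^*).\end{aligned}\tag{13}$$

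Since $C_k=v_k^*+\operatorname{Re}(\bar z_kF_k^*)$, eliminating $M_k$ from the first two equations gives (10). For any solution of (13) and any second power flow, (1a) and (1b) give

$$\begin{aligned}\sum_j\operatorname{Re}(\bar\pi_j\Delta\sigma_j)-c\Delta g&=\sum_k\big[\rho_k\big(2\operatorname{Re}(\bar F_k^*\Delta F_k)-v_k^*\Delta\ell_k\big)+M_k(\Delta v_k-\Delta v_{k^-})\big]\\&=\mu^T\Delta v+\sum_k\rho_k\big[2\operatorname{Re}(\bar F_k^*\Delta F_k)-v_k^*\Delta\ell_k-\ell_k^*\Delta v_k\big].\end{aligned}$$

By (1c), the last bracket equals $2\operatorname{Re}(\bar F_k^*F_k)-v_k^*\ell_k-\ell_k^*v_k=-D_k^2$. This is of second order in $\Delta\sigma$, so $\pi$ must be the nodal price vector. In particular, $c=0$ and $\mu=0$ force $\pi=0$, then $\rho=0$ and $M=0$. System (13) is therefore nonsingular, and (9) follows.

The bounds on $\rho^g$ follow from (7) and (10). For $c=1$ and $\mu=0$ they imply $M\le0$. Summing the second equation of (13) along a path, and using $\operatorname{Im}F_k^*\ge Q_k^L+\hat q_k^*$, gives (11).

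By Ohm's law, $V_k^*I_k-V_kI_k^*=V_{k^-}^*I_k-V_{k^-}I_k^*$. This quantity is thus conserved along a line, as in the reciprocity theorem. With $t_j=|V_j/V_j^*|$, the current law yields

$$D_k\le\sum_{j\succeq k}|\sigma_j/t_j-t_j\sigma_j^*| .$$

Since $|s_j/t_j-t_js_j^*|^2\le a_j^2+S_j^2(t_j-1/t_j)^2$, each summand is at most $a_j+(|s_j^L|+S_j)|t_j-1/t_j|$. Across line $l$, each of $V/V^*$ and $V^*/V$ changes by at most $|z_l|D_l/(1-\delta)^2$. Hence $|t_j-1/t_j|\le2\sum_{l\preceq j}|z_l|D_l/(1-\delta)^2$, which proves (12). □

The numbers $\rho_k$ are the multipliers of (1c). A certificate from the SOCP relaxation requires $\rho\ge0$. The next two propositions show how the curvature of the converter discs pays for negative multipliers. Sums containing $a_j$ run over the units.

**Proposition 3.** Let $c\ge0$, $\mu\ge0$, $\vartheta=\tfrac34\hat\alpha c$ and $w_j=\max(m_j-\vartheta,0)$. Then

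$$\sum_k\rho_kD_k^2+\sum_j\frac{\tilde\beta w_j}{2S_j}a_j^2\ge0.\tag{14}$$

**Proof.** Put $\mu'=2(1+\epsilon_2)\mu$ and $U_k=\sum_{i\succeq k}\mu_i'$, so that $m_k-m_{k^-}=|z_k|U_k$. View line $k$ as a segment of length $|z_k|$ on which $m$ is linear. Let $\zeta_k''$ be the length of the part where $m>\vartheta$, and let $\zeta_k'=|z_k|-\zeta_k''$. Let $G''$ be the matrix $G$ formed with the lengths $\zeta''$. Then

$$w=G''\mu',\qquad \sum_{k\preceq j}\zeta_k'U_k\le\vartheta .$$

By (7), (8) and (10),

$$C_k\rho_k\ge|z_k|\Big(\tfrac43\vartheta-\frac{m_{k^-}+m_k}2\Big)\ge\tfrac13\vartheta\zeta_k'-w_k\zeta_k''.$$

Define $\mathcal E=\vartheta\sum_k\zeta_k'D_k^2$ and $\|f\|^2=\sum_jw_jf_j^2/y_j$. Buses with $y_j=0$ have $d_j=0$ and are omitted. Since $w$ is nondecreasing away from the root, (12), Cauchy–Schwarz and (6) give

$$\sum_k\zeta_k''w_kD_k^2\le\sum_k\zeta_k''\Big(\sum_{j\succeq k}y_j\Big)\Big(\sum_{j\succeq k}\frac{w_jd_j^2}{y_j}\Big)\le\omega\|d\|^2 .$$

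As $S_j\le(1-\delta)^2y_j$, the left side of (14) is at least $(K-\omega\|d\|^2)/(1-\delta)^2$, where

$$K=\frac{\tilde\beta}2\|a\|^2+\frac{\mathcal E}{3(1+2\omega)^2}.$$

Write $d=a+2yW'+2yW''$ componentwise, with $W_j'=\sum_{k\preceq j}\zeta_k'D_k$ and $W_j''=\sum_{k\preceq j}\zeta_k''D_k$.

(i) By (12), $W''\le G''d$, so $(W_j'')^2\le\omega\sum_lG''_{jl}d_l^2/y_l$. By (6) and $w=G''\mu'$, we have $\sum_jG''_{lj}y_jw_j\le2\omega w_l$. Hence $\|yW''\|^2\le2\omega^2\|d\|^2$.

(ii) If $w_j>0$, every $k\preceq j$ with $\zeta_k'>0$ has $U_k>0$. Cauchy–Schwarz over these lines gives $(W_j')^2\le\vartheta\sum_{k\preceq j}\zeta_k'D_k^2/U_k$. All lines strictly above such a line $k$ have $\zeta''=0$. Thus $G''_{ji}=0$ when $j\succeq k$ and $i\not\succeq k$, and so $\sum_{j\succeq k}y_jw_j\le\omega U_k$. Hence $\|yW'\|^2\le\omega\mathcal E$.

Together, (i) and (ii) yield

$$(1-2\sqrt2\,\omega)^2\|d\|^2\le\big(\|a\|+2\sqrt{\omega\mathcal E}\big)^2\le\Big[\frac2{\tilde\beta}+12\omega(1+2\omega)^2\Big]K .$$

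Condition A and $\hat\alpha\le1-\epsilon_1$ imply $2\omega/\tilde\beta\le\frac34(1-3\omega)$. Therefore $\omega\|d\|^2\le K$ provided that

$$\tfrac34(1-3\omega)+12\omega^2(1+2\omega)^2\le(1-2\sqrt2\,\omega)^2 .$$

This reads $(4\sqrt2-\frac94)\omega+4\omega^2+48\omega^3+48\omega^4\le\frac14$. It holds because $\omega<0.064$, where the left side is below $0.248$. □

Consider the function

$$f(s)=cg(s)+\mu^Tv(s)-\lambda^Te(s).\tag{15}$$

The point $s^*$ is *stationary* for $f$ on $\mathcal D$ if each unit has a multiplier $\nu\ge0$ such that, with the index $j$ dropped,

$$\nu(S^2-|s^*|^2)=0,\qquad \pi-\lambda(1-2hp^*)+2\tau s^*=0,\qquad \tau:=\nu+\lambda b.\tag{16}$$

By (9),

$$\Delta f=\sum_k\rho_kD_k^2+\sum_jR_j,\qquad R_j=\operatorname{Re}(\bar\pi_j\Delta s_j)-\lambda_j\Delta e_j.\tag{17}$$

**Proposition 4.** Suppose that (16) holds, and let $N=\nu+(h+b)\min(\lambda,0)$.

(i) If $N\ge0$, then $R\ge Na^2$.

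(ii) If $\operatorname{Re}\pi\ge0$, then $N\ge0$.

(iii) If $-(1-4\eta)\operatorname{Im}\pi>2\eta|\operatorname{Re}\pi|$, then $q^*>0$.

(iv) If $\operatorname{Im}\pi<0$ and $q^*\ge0$, then $q^*>0$ and

$$(1-2\eta)N\ge(1-4\eta)\frac{|\operatorname{Im}\pi|}{2q^*}-\max(b\operatorname{Re}\pi,\,-h\operatorname{Re}\pi).$$

**Proof.** (i) Expanding (2) and using (16),

$$R=\tau|\Delta s|^2+\lambda h(\Delta p)^2+\nu(S^2-|s|^2)\ge N\big(|\Delta s|^2+S^2-|s|^2\big).$$

If $N>0$, then $\nu>0$, so $|s^*|=S$ and the last bracket equals $a^2$.

(ii) Suppose $N<0$. Then $\lambda<0$ and $|N|\le(h+b)|\lambda|$. The real part of (16) reads $\operatorname{Re}\pi+|\lambda|+2Np^*=0$. This is impossible, because $|2Np^*|\le2\eta|\lambda|$.

(iii) The imaginary part of (16) gives $2\tau q^*=-\operatorname{Im}\pi>0$. If $q^*<0$, then $\tau<0$, so $|\tau|\le b|\lambda|$. Then $|\operatorname{Re}\pi|\ge(1-2\eta)|\lambda|$ and $|\operatorname{Im}\pi|\le2\eta|\lambda|$, contradicting the hypothesis.

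(iv) The same equation gives $q^*>0$ and $\tau=|\operatorname{Im}\pi|/(2q^*)$. Also, $N=\tau-\max(b\lambda,-h\lambda)$ and $\lambda=(\operatorname{Re}\pi+2\tau p^*)/(1-2hp^*)$. The claim follows from

$$(1-2\eta)\max(b\lambda,-h\lambda)\le\max(b\operatorname{Re}\pi,-h\operatorname{Re}\pi)+2\eta\tau.\qquad\square$$

**Theorem 1.** Under Condition A, a stationary point $s^*$ of (15) is a global minimizer on $\mathcal D$ in each of the following cases:

(a) $c\ge0$ and $\mu\le0$;

(b) $c\ge0$ and $\mu\ge0$;

(c) $c<0$, $\mu\ge0$, $q^*\ge0$, and Condition B holds.

**Proof.** (a) This is the familiar regime of [4]. Condition A gives $\beta>\epsilon_2$ and $\alpha\ge7\epsilon_1/3\ge\epsilon_2$. Moreover, $\operatorname{Re}(\bar z_kz_l)\ge\min(\alpha,\beta)|z_k||z_l|$. Applying (7) to $-\mu$ shows that $\operatorname{Re}\pi\ge0$ and $\rho\ge0$. By Proposition 4(i)–(ii), every term of (17) is nonnegative.

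(b) If $w_j=0$, then $\operatorname{Re}\pi_j\ge(1-\epsilon_1)c-\vartheta\ge0$, so $N_j\ge0$. If $w_j>0$, then (7), (8) and Condition A give

$$-(1-4\eta)\operatorname{Im}\pi_j-2\eta|\operatorname{Re}\pi_j|\ge\tilde\beta m_j-(\epsilon_1+2\eta)c\ge\tilde\beta w_j .$$

Proposition 4(iii)–(iv) then gives $N_j\ge\tilde\beta w_j/(2S_j)$. Hence $\Delta f\ge0$ by Proposition 4(i), (14) and (17).

(c) Scale so that $c=-1$. At any dispatch with $q^*\ge0$, inequality (11) and Condition B give

$$\tfrac12\operatorname{Im}\pi_j^g>(1+\gamma)\sum_{k\preceq j}\rho_k^g\hat q_k^*+\frac{1+\epsilon_1}{1-4\eta}h_jq_j^*\ge0\tag{18}$$

for every unit $j$. Thus $-\operatorname{Im}\pi_j\ge\operatorname{Im}\pi_j^g+\hat\beta m_j>0$. The maximum in Proposition 4(iv) is at most $(1+\epsilon_1)h_j+(h_j+b_j)m_j$. It follows that $q_j^*>0$ and

$$N_j\ge\frac{\Gamma}{q_j^*}\sum_{k\preceq j}\rho_k^g\hat q_k^*+\frac{\tilde\beta m_j}{2S_j}.$$

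In (17), the contribution of the second term compensates $\sum_k\rho_k^vD_k^2$, by Proposition 3 with $c=0$. For the first term, put $A_k=\sum_{j\succeq k}a_j$. Cauchy–Schwarz gives $A_k^2\le\hat q_k^*\sum_{j\succeq k}a_j^2/q_j^*$. Therefore

$$\Delta f\ge\Gamma\sum_k\rho_k^gA_k^2-\sum_k\rho_k^gD_k^2.\tag{19}$$

Let $B_{kj}=1$ if $k\preceq j$ and $B_{kj}=0$ otherwise. Inequality (12) states that $D\le A+2HD$, where

$$H=B\operatorname{diag}(y)B^T\operatorname{diag}(|z|).$$

The matrix $H$ is self-adjoint for the weights $|z_k|$. Its nonzero eigenvalues are those of $G\operatorname{diag}(y)$, so its norm for these weights is at most $\omega$ by (6). Its norm for the weights $\rho_k^g$ is then at most $\omega\sqrt\chi$. Hence $\sum_k\rho_k^gD_k^2\le\Gamma\sum_k\rho_k^gA_k^2$, and (19) gives $\Delta f\ge0$. □

The range of $e_j$ is the interval with endpoints $\pm S_j-(h_j+b_j)S_j^2$. On the upper semicircle $\{|s_j|=S_j,\ q_j\ge0\}$, the function $e_j$ is strictly increasing in $p_j$ and covers this interval. Let $s^+(e)$ be the dispatch on these semicircles with charging rates $e$. Put $g^+(e)=g(s^+(e))$ and $v^+(e)=v(s^+(e))$.

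**Theorem 2.** Under Conditions A and B, the set $\Omega$ is convex. Among all dispatches with charging rates $e$, the dispatch $s^+(e)$ maximizes the import and minimizes every voltage. The function $g^+$ is concave, and every $v_i^+$ is convex.

**Proof.** Define the closed sets

$$\begin{aligned}\Omega^\uparrow&=\{(e(s),g,u):s\in\mathcal D,\ g\ge g(s),\ u\ge v(s)\},\\ \Omega^\downarrow&=\{(e(s),g,u):s\in\mathcal D,\ q\ge0,\ g\le g(s),\ u\ge v(s)\}.\end{aligned}$$

(i) *Both sets are convex and contain $\Omega$.* Take $\xi\notin\Omega^\uparrow$ and a nearest point $\xi^*\in\Omega^\uparrow$, generated by $s^*$. Write $\xi^*-\xi=(-\lambda,c,\mu)$. The first-order conditions state that $c\ge0$ and $\mu\ge0$, that these multipliers are complementary to the slacks in $g$ and $u$, and that $s^*$ is stationary for (15). By Theorem 1(b), the half-space

$$\{\xi':\langle\xi^*-\xi,\ \xi'-\xi^*\rangle\ge0\}$$

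contains $\Omega^\uparrow$, and it excludes $\xi$. Thus $\Omega^\uparrow$ is an intersection of half-spaces.

For $\Omega^\downarrow$, the same construction gives $c\le0$ and $\mu\ge0$. If a constraint $q_j\ge0$ is active, its nonnegative multiplier equals $\operatorname{Im}\pi_j$. This is nonpositive by (8) and (18), so the multiplier vanishes. Hence $s^*$ is stationary on $\mathcal D$. By Theorem 1(b)–(c), the half-space contains both $\Omega^\downarrow$ and $\Omega$. Thus $\Omega^\downarrow$ is convex and contains $\Omega$.

(ii) *Raising $q$ at constant $e$.* Along such a motion,

$$dp_j=\frac{2b_jq_j\,dq_j}{1-2(h_j+b_j)p_j},\qquad d|s_j|^2=\frac{2q_j(1-2h_jp_j)\,dq_j}{1-2(h_j+b_j)p_j}.$$

The motion therefore joins any $s\in\mathcal D$ to $s^+(e(s))$ within $\mathcal D$. We have $|dp_j|\le2\eta\,dq_j/(1-2\eta)\le\hat\beta\,dq_j$, so by (8) no voltage increases. When $q\ge0$, the import does not decrease, by (7) and (18). Hence

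$$\Omega^\downarrow=\{(e,g,u):g\le g^+(e),\ u\ge v^+(e)\}.$$

Together with (i), this proves the statements about $s^+$, $g^+$ and $v^+$.

(iii) *$\Omega=\Omega^\uparrow\cap\Omega^\downarrow$.* A point $(e,g,u)$ of the intersection has a dispatch $s$ with $e(s)=e$, $v(s)\le u$ and $g(s)\le g\le g^+(e)$. Along the motion in (ii), the voltages stay at most $u$ and the import passes through the value $g$. So the point lies in $\Omega$. □

## III. APPLICATION: DES SCHEDULING UNDER NEGATIVE PRICES

### A. Problem Formulation

Let the loads and the prices $c_t\in\mathbb R$ vary over periods $t=1,\dots,T$ of unit length. For a convex differentiable function $\varphi$, consider

$$\begin{aligned}\min\quad&\sum_tc_tg_t(s_t)+\varphi(e)\\ \text{s.t.}\quad&s_t\in\mathcal D,\qquad v_t(s_t)\le v^{\max},\\&E_j^{\min}\le E_j^0+\sum_{t'\le t}e_{j,t'}\le E_j^{\max}.\end{aligned}\tag{20}$$

This covers energy cost. It also covers line and DES losses, whose total is affine in $(e,g)$.

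**Corollary.** Suppose that Condition A holds in every period and Condition B holds whenever $c_t<0$. Imposing $q_t\ge0$ in the periods with $c_t<0$ does not change the optimal value of (20). Every KKT point of the resulting problem is a global optimum.

**Proof.** By Theorem 2, replacing $s_t$ by $s^+(e_t)$ in those periods preserves feasibility and does not raise the cost.

At a KKT point, bound $\varphi$ below by its tangent. The Lagrangian then becomes a constant plus one function of the form (15) per period, with $\mu_t\ge0$. The multipliers of $q_t\ge0$ vanish, as in the proof of Theorem 2. By Theorem 1, the point minimizes this Lagrangian globally. Complementary slackness gives optimality. □

If all prices are negative, (20) reduces to the explicit convex program

$$\min_e\ \sum_tc_tg_t^+(e_t)+\varphi(e)\qquad\text{s.t.}\quad v_t^+(e_t)\le v^{\max},\tag{21}$$

together with the linear limits on charging rates and stored energy. Evaluating $g_t^+$ and $v_t^+$ takes one power flow, computed by the contraction in Proposition 1. For $\varphi=0$ and no voltage limits, the feasible set is an explicit polytope. The ellipsoid method [15] then solves (21) in time polynomial in the input size and the number of accurate digits.

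### B. Sharpness of the Threshold

**Theorem 3.** (i) Fix any feeder, loads and ratings, and multiply all $z_k$, $h_j$, $b_j$ by $\varepsilon$. If (5) holds for every unit, then $\Omega$ is convex for all small $\varepsilon>0$. If $|\sum_{k\preceq j}r_kQ_k^L|<h_jS_j$ for some unit, then $\Omega$ is non-convex for all small $\varepsilon>0$.

(ii) Fix any $\kappa_0<1$. Problem (20) with $c_t=-1$, $\varphi=0$ and no voltage limits is strongly NP-hard, even if Condition A holds and

$$\sum_{k\preceq j}r_kQ_k^L\ge\kappa_0h_jS_j$$

for every unit in every period.

**Proof.** (i) One can take $\delta,\eta=O(\varepsilon)$. Then Condition A holds for small $\varepsilon$, and so does Condition B if (5) holds.

For the converse, Proposition 1 gives, uniformly on $\mathcal D$,

$$e=p+O(\varepsilon),\qquad g=\sum_l(\operatorname{Re}s_l^L+e_l)+\varepsilon L(s)+O(\varepsilon^2),$$

where, in terms of the unscaled data,

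$$L(s)=\sum_kr_k\Big|\sum_{l\succeq k}\sigma_l\Big|^2+\sum_l\big(h_lp_l^2+b_l|s_l|^2\big).$$

If $\Omega$ is convex, the largest import is concave in $e$. If this holds along a sequence $\varepsilon\to0$, then $\Lambda(p)=\max\{L(p+\mathbf iq):p+\mathbf iq\in\mathcal D\}$ is concave on the open box $|p_l|<S_l$. By continuity, it is concave on the closed box.

Set $p_l=S_l$ for $l\ne j$, which forces $q_l=0$. Up to an affine function of $p_j$,

$$\Lambda=h_jp_j^2+2\Big|\sum_{k\preceq j}r_kQ_k^L\Big|\sqrt{S_j^2-p_j^2}.$$

Its second derivative at $p_j=0$ is positive, a contradiction.

(ii) The reduction is from Exact Cover by 3-Sets, which is NP-complete [16]. Given triples $X_1,\dots,X_{T-2}\subseteq\{1,\dots,n\}$, this problem asks whether some of them partition the set. Put $X_{T-1}=X_T=\emptyset$. Let $o_{jt}=1$ if $j\notin X_t$, and $o_{jt}=0$ otherwise.

Fix positive rationals $\kappa\ge\kappa_0$ and $p_0$ with $\kappa^2+p_0^2=1$. Let $\theta$ be the reciprocal of a sufficiently large polynomial in $nT$, and let $\varepsilon=\theta^2$. Below, $O(\cdot)$ hides polynomials in $nT$ that do not depend on $\theta$. The instance is as follows.

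- A line of impedance $\varepsilon\theta(1+\mathbf i)$ joins the substation to a hub. Lines of impedance $\varepsilon(1+\mathbf i)$ join the hub to $n$ leaves.
- Leaf $j$ has load $\theta n^2p_0o_{jt}+\mathbf i\kappa$. The hub has load $-\theta n^2p_0\sum_jo_{jt}$.
- Each leaf has a unit with $S=1$, $h=\varepsilon$, $b=0$, $E^0=1$, $E^{\min}=0$ and $E^{\max}=1+(T-2)p_0-\varepsilon Tp_0^2$.

Condition A and the required inequality hold. Proposition 1 gives, for an explicit constant $J_0$,

$$\sum_tg_t=J_0-\Xi-\varepsilon\Pi+\varepsilon\theta\Psi+O(\varepsilon^2).\tag{22}$$

Here $\Xi\ge0$ is the total unused capacity after period $T$, and

$$\Pi=\sum_{j,t}\big[2(1-|s_{jt}|^2)+(q_{jt}-\kappa)^2\big]\ge0,$$

$$\Psi=\sum_t\Big|\sum_j(s_{jt}+\mathbf i\kappa)\Big|^2+2n^2p_0\sum_{j,t}o_{jt}p_{jt}.$$

Call a schedule *pure* if every $s_{jt}$ equals $\pm p_0+\mathbf i\kappa$ and each unit discharges exactly once. Let $n_t$ units discharge in period $t$. Let $n'$ be the number of units $j$ that discharge in a period with $j\notin X_t$. For pure schedules,

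$$\Psi=\Psi_0+4p_0^2\Big(\sum_tn_t^2-n^2n'-3n\Big),$$

with an explicit constant $\Psi_0$. If $n'\ge1$, the bracket is negative. If $n'=0$, then $n_t\le3$ and $\sum_tn_t=n$. So the bracket is zero when the periods used form an exact cover with $n'=0$, and is at most $-1$ otherwise.

An exact cover gives a pure schedule whose stored energy stays in $[0,\,1+(T-3)p_0]$ before period $T$ and ends at $E^{\max}$. It is feasible, has $\Xi=\Pi=0$, and by (22) achieves

$$\sum_tg_t\ge J_0+\varepsilon\theta(\Psi_0-p_0^2).\tag{23}$$

Conversely, suppose that a feasible schedule satisfies (23). Then (22) gives $\Xi,\Pi=O(\theta)$ and $\Psi\ge\Psi_0-p_0^2-O(\theta)$. Every $s_{jt}$ is therefore within $O(\sqrt\theta)$ of one of the points $\pm p_0+\mathbf i\kappa$. Round it to that point. Since $\Xi=O(\theta)$, each unit discharges exactly once in the rounded schedule. This pure schedule has $\Psi>\Psi_0-4p_0^2$, so an exact cover exists.

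All numerators and denominators in the instance are polynomially bounded. □

### C. Discussion

**Lower voltage and thermal limits**

Theorem 2 includes upper voltage limits only. If lower voltage and thermal limits are added to (20), the corollary still certifies every KKT point at which their multipliers vanish. By Theorem 1(a), lower voltage limits may also bind in any period with $c_t\ge0$ and no binding upper limit.

Voltage multipliers of mixed sign cannot be admitted in Theorem 1. Take a path 0–1–2 with a unit at bus 1 and a nonzero load at bus 2. By (1b) and (1c), $v_1$ is an increasing, strictly convex function of $v_2$. At an interior dispatch, choose $\mu=(-1,\ dv_1/dv_2)$. That dispatch is stationary for the nonconstant function $\mu^Tv$, but maximizes it.

**Scope of the model**

The results do not cover the voltage dependence of the DES loss term in [2], transformer no-load losses, or line shunts.

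## IV. CASE STUDY

### A. Admissible Parameters

Table II evaluates the conditions for four classes of feeders. Each row applies to every topology and every number of buses satisfying (4). The values of $\gamma$ are rounded up. No simulations on standard feeders are reported.

TABLE II
PARAMETERS SATISFYING CONDITION A

| $x/r$ | $\delta$ | $\eta$ | $3\hat\alpha\tilde\beta$ | $4(\epsilon_1+2\eta)$ | $\gamma$ |
|---|---|---|---|---|---|
| 1 | 5% | 1.5% | 0.588 | 0.564 | 0.39 |
| 2 | 4% | 2% | 0.556 | 0.508 | 0.32 |
| 1 to 2 | 3% | 2.5% | 0.469 | 0.455 | 0.29 |
| 0.5 to 2 | 2.5% | 1% | 0.324 | 0.291 | 0.22 |

Condition A admits worst-case voltage deviations of a few percent. Heavily loaded feeders fall outside it.

### B. Comparison with the CH Relaxation

Take one line with $z=0.025(1+\mathbf i)$, load $0.8+0.6\mathbf i$, and a unit with $S=0.3$, $h=0.02$, $b=0.03$. The first row of Table II applies. Condition B holds, as $0.0092>0.0071$.

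Let the current and apparent power ratings of the line be 2 p.u. Every physical dispatch has $\ell\le(1.3/0.95)^2$, and hence $g<1.15$. The SOCP and CH relaxations both admit $s=0.3$ and $\ell=4$, with sending-end flow $1.2+0.7\mathbf i$ and $v_1=0.91$. At a negative price they therefore report an unattainable import of at least 1.2. Program (21) is exact for the same data.

## V. CONCLUSIONS AND FUTURE WORK

On a moderately loaded radial feeder with enough lagging load, the circular capability of the converters makes the attainable set of charging rates and imports convex. Scheduling at negative prices is then a convex problem, even where the SOCP and CH relaxations are inexact. In the limit of small impedances and for lagging loads, inequality (5) is the exact threshold for convexity on every feeder. Relaxing it by any fixed factor admits strongly NP-hard instances.

It remains open how far Condition A can be weakened. Voltage-dependent DES losses and meshed networks are also left for future work.

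## VI. APPENDIX

The following picture explains Theorem 2 and is not used in its proof. Place two lossless units of rating 1 behind one line, and take the voltage to be flat. At full reactive absorption, the line loss divided by $2r$ equals, up to an affine function of $p$,

$$\Big[p_1p_2+\sqrt{(1-p_1^2)(1-p_2^2)}\Big]+Q^L\Big(\sqrt{1-p_1^2}+\sqrt{1-p_2^2}\Big).$$

The first bracket is the largest $\xi$ for which

$$\begin{pmatrix}1&p_1&p_2\\p_1&1&\xi\\p_2&\xi&1\end{pmatrix}$$

is positive semidefinite. Its graph is the upper boundary of the convex set of $3\times3$ correlation matrices, so it is concave. The reactive term thus compensates the indefinite product $p_1p_2$. A lagging load adds further concavity and battery resistance removes some. Inequality (5) is the balance between these two effects.
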